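# A RANK-FREE REDUCTION FOR NONLINEAR SEMIDEFINITE PROGRAMMING: CONVEX SQP SUBPROBLEMS AND SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the reduced SQP-type method of Fu and Chen for nonlinear semidefinite programming (SDP) can do without the rank of the optimal constraint matrix. Replacing their Schur complement by a resolvent, we obtain a method that solves one strictly convex quadratic SDP per iteration and estimates no rank. It converges locally quadratically under the strict Robinson constraint qualification and the strong second-order sufficient condition with $\sigma$-term, without strict complementarity. Its radius of convergence is uniform on compact families of nondegenerate solutions satisfying this second-order condition, even when the rank changes within the family. The second-order condition is necessary for any smooth reduction of the cone to make the Hessian of the Lagrangian positive definite. We also determine which cones allow such a construction. A proper cone has a single smooth reduction that gives a positive definite Hessian for every linear objective with a strict minimum at the vertex if and only if the cone is symmetric. For the semidefinite cone, every such reduction agrees with the resolvent to second order, up to linear changes of coordinates.

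**Key words.** Nonlinear semidefinite programming, SQP-type method, $\sigma$-term, cone reduction, quadratic convergence, symmetric cone.

## 1. Introduction

We are concerned with the nonlinear semidefinite programming (SDP) problem

$$\min_{x\in\mathcal R^n}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\succeq0, \tag{1}$$

with smooth data $f:\mathcal R^n\to\mathcal R$, $h:\mathcal R^n\to\mathcal R^l$ and $G:\mathcal R^n\to\mathcal S^m$. Here $\mathcal S^m$ is the space of symmetric matrices of order $m$ with the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\mathcal S^m_+$ is the positive semidefinite cone. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and for the induced operator norms of derivatives, and $\|\cdot\|_2$ for the spectral norm. The adjoint of $DG(x)$ is $DG(x)^*$. The dual of a cone $K$ is $K^*$, and its tangent cone at $X$ is $T_K(X)$.

The sequential semidefinite programming (SSDP) method takes its step from the subproblem

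$$\begin{array}{ll}\min\limits_d&\nabla f(x_k)^Td+\frac12d^TW_kd\\ \text{s.t.}&h(x_k)+Dh(x_k)d=0,\quad G(x_k)+DG(x_k)d\succeq0.\end{array}\tag{2}$$

For $W_k$ close to the Hessian of the Lagrangian, fast local convergence was established by Fares et al. ([8]), Correa and Ramírez ([4]), Freund et al. ([10]) and Wang et al. ([22]). Mohammadi et al. ([13]), extending a theorem of Bonnans ([2]), need only the strict Robinson constraint qualification and the second-order sufficient condition. Yamakawa ([23]) treats a stabilized method under the same two conditions. Outside the SQP framework, Newton-type methods that correct small eigenvalues or identify ranks converge fast under weaker conditions ([1, 9]).

The second-order conditions for (1) contain a curvature term, the $\sigma$-term ([3, 18]). Because of it, the Hessian can have negative curvature on the critical cone, and (2) is then nonconvex. Diehl et al. ([5]) showed that using bounded positive definite matrices instead can reduce the rate to a linear one. Fu and Chen ([11]), building on Dorsch et al. ([6]), avoid this difficulty by replacing $G(x)$ with a Schur complement, which moves the $\sigma$-term into the Hessian. Their pivot block must have the rank of $G$ at the unknown solution, so their algorithm is a conceptual one. Even when the rank is known, the pivot can become singular very close to the solution (see Example 3.5).

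This suggests a question: *can one reduction do this work for all ranks at once, and which cones have such a reduction?*

For SDP the answer is a small change in (2). Given $c>0$ and a multiplier estimate $Y_k$, replace the matrix constraint by

$$G(x_k)+c\,G(x_k)^2+DG(x_k)d\succeq0,$$

and add to the objective the term

$$\big\langle Y_k,\ (DG(x_k)d)\,(G(x_k)+c^{-1}I)^{-1}(DG(x_k)d)\big\rangle .$$

This comes from the reduction $X\mapsto X(I+cX)^{-1}$. We prove the following.

* After the usual augmentation for the equality constraints, the resulting Hessian is positive definite for large $c$ exactly when the strong second-order sufficient condition holds. When that condition fails, no reduction of the cone gives a positive definite Hessian (Theorem 2.4).
* Under this condition and the strict Robinson constraint qualification, the method converges locally quadratically with an automatic choice of $c$ (Theorem 3.3). Under nondegeneracy, its radius of convergence does not collapse at a change of rank (Corollary 3.4).
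* A proper cone has a single reduction that gives a positive definite Hessian for all linear objectives with a strict minimum at the vertex if and only if it is symmetric. The normalized second derivative of such a reduction is necessarily a Jordan product (Theorem 4.3).

The map $X(I+cX)^{-1}$ is not new. It is the matrix form of Polyak's hyperbolic modified barrier function ([15]), and it is used in the multiplier method PENNON ([12]). The convexifying effect of spectral penalty functions underlies the local theory of such methods, as in Noll ([14]). For the classical augmented Lagrangian, positive definiteness of the generalized Hessians was derived from the strong second-order condition in [20] and shown to be equivalent to it in [21]. The first equivalence in Theorem 2.4 is a smooth counterpart of those results. To our knowledge, the SQP-type method, its uniform convergence estimate and the characterizations of reductions in Section 4 are new.

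Section 2 introduces the reduction and computes its Hessian. Section 3 states the method and proves its local convergence. Section 4 shows that the reduction is extremal and characterizes the cones for which it has an analogue. Section 5 contains closing remarks.

## 2. A reduction that does not depend on the rank

Put $z=(x,\mu,Y)$ and $L(z)=f(x)-\mu^Th(x)-\langle Y,G(x)\rangle$. Throughout, $z^*=(x^*,\mu^*,Y^*)$ is a KKT triple of (1) and $G_*=G(x^*)$. Thus

$$\nabla_xL(z^*)=0,\quad h(x^*)=0,\quad G_*\succeq0,\quad Y^*\succeq0,\quad G_*Y^*=0 .$$

In a common orthonormal eigenbasis, let $\alpha$ index the positive eigenvalues of $G_*$, let $\gamma$ index those of $Y^*$, and let $\beta$ contain the remaining indices. Then

$$\mathcal K:=T_{\mathcal S^m_+}(G_*)\cap (Y^*)^\perp=\{H\mid H_{\beta\beta}\succeq0,\ H_{\beta\gamma}=0,\ H_{\gamma\gamma}=0\}. \tag{3}$$

If $\Pi$ is the orthogonal projector onto $\operatorname{Ker}G_*$, then $\operatorname{span}\mathcal K=\{H\mid \Pi HY^*=0\}$. The $\sigma$-term is $\Upsilon(H)=2\langle Y^*,HG_*^\dagger H\rangle$, where $\dagger$ denotes the Moore–Penrose inverse. We set

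$$q(d)=d^T\nabla^2_{xx}L(z^*)d+\Upsilon(DG(x^*)d).$$

**Assumption A**

**A1** The functions $f,h,G$ have Lipschitz continuous second derivatives near $x^*$.

**A2** (Strict Robinson constraint qualification)

$$\begin{pmatrix}Dh(x^*)\\DG(x^*)\end{pmatrix}\mathcal R^n+\begin{pmatrix}\{0\}\\ \mathcal K\end{pmatrix}=\begin{pmatrix}\mathcal R^l\\ \mathcal S^m\end{pmatrix}.$$

**A3** (Strong second-order sufficient condition, [19]) $q(d)>0$ for every nonzero $d$ in

$$\mathcal T=\{d\mid Dh(x^*)d=0,\ DG(x^*)d\in\operatorname{span}\mathcal K\}.$$

The *nondegeneracy condition* is A2 with $\mathcal K$ replaced by its subspace $\{H\mid\Pi H\Pi=0\}$, so it implies A2. The ordinary *second-order sufficient condition* is A3 with $\mathcal K$ in place of $\operatorname{span}\mathcal K$. It coincides with A3 under *strict complementarity*, which means $\beta=\emptyset$.

Let $S(x)$ be the Schur complement in $G(x)$ of a principal block that has order $\operatorname{rank}G_*$ and is nonsingular at $x^*$. Fu and Chen give the following result for the problem with the constraint $S(x)\succeq0$.

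**Theorem 2.1.** ([11, Theorem 3.2]) *Assume A1, nondegeneracy and the second-order sufficient condition. Use (2) with $S$ in place of $G$. Let the matrices $W_k$ be bounded and uniformly positive definite, and let their distance from the reduced Lagrangian Hessian at the solution be of the order of the current primal-dual error. Then, locally, the primal-dual iterates converge quadratically and the primal iterates converge superlinearly.*

We quote this theorem only for comparison. Its hypotheses force the reduced Hessian to be positive definite. To see when a reduction can achieve this, we use the notion in [3, Definition 3.135], without requiring the reference point to be mapped to the vertex of a pointed cone.

**Definition 2.2.** Let $K\subset E$ and $K'\subset E'$ be closed convex cones in Euclidean spaces. A $C^2$ map $\phi$ from a neighbourhood of $\bar X\in K$ into $E'$ is a *reduction of $K$ to $K'$ at $\bar X$* if $D\phi(\bar X)$ is onto and, for $X$ near $\bar X$,

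$$X\in K\iff\phi(X)\in K'.$$

Since $\phi$ is a submersion, $\operatorname{dist}(X,K)$ and $\operatorname{dist}(\phi(X),K')$ are within constant factors of each other near $\bar X$. Write

$$T^2_K(\bar X,H)=\{B\mid \operatorname{dist}(\bar X+tH+\tfrac12t^2B,K)=o(t^2)\text{ as }t\downarrow0\}.$$

Taylor expansion then gives the standard chain rules

$$T_K(\bar X)=D\phi(\bar X)^{-1}T_{K'}(\phi(\bar X)), \tag{4}$$

$$B\in T^2_K(\bar X,H)\iff D\phi(\bar X)B+D^2\phi(\bar X)[H,H]\in T^2_{K'}\big(\phi(\bar X),D\phi(\bar X)H\big). \tag{5}$$

Let $\phi$ be a reduction of $\mathcal S^m_+$ at $G_*$. Dualizing (4) shows that there is a unique $\tilde Y$ with $D\phi(G_*)^*\tilde Y=Y^*$, and that it is a multiplier for the constraint $\phi(G(x))\in K'$. Denote by $W_\phi$ the Hessian at $x^*$ of the reduced Lagrangian $f-(\mu^*)^Th-\langle\tilde Y,\phi\circ G\rangle$. With $H=DG(x^*)d$,

$$d^TW_\phi d=d^T\nabla^2_{xx}L(z^*)d-\langle\tilde Y,D^2\phi(G_*)[H,H]\rangle. \tag{6}$$

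For $c>0$, define

$$\phi_c(X)=X(I+cX)^{-1},\qquad X\in\mathcal D_c=\{X\in\mathcal S^m\mid I+cX\succ0\}.$$

This is itself a Schur complement, namely that of the leading block in

$$\begin{pmatrix}X+c^{-1}I&X\\X&X\end{pmatrix}.$$

Its pivot is positive definite at every $X\succeq0$. For $G(x)\in\mathcal D_c$, define the symmetric matrix $W_c(z)$ by

$$d^TW_c(z)d=d^T\nabla^2_{xx}L(z)d+c\|Dh(x)d\|^2+2\big\langle Y,(DG(x)d)(G(x)+c^{-1}I)^{-1}(DG(x)d)\big\rangle. \tag{7}$$

Also let

$$L_c(z)=f(x)-\mu^Th(x)+\tfrac c2\|h(x)\|^2-\langle Y,\phi_c(G(x))\rangle .$$

**Lemma 2.3.** *The map $\phi_c$ is a reduction of $\mathcal S^m_+$ to itself at every point of $\mathcal S^m_+$. At $G_*$ the corresponding multiplier is $\tilde Y=Y^*$. Under A1,*

$$\nabla_xL_c(z^*)=0,\qquad \nabla^2_{xx}L_c(z^*)=W_{\phi_c}+cDh(x^*)^TDh(x^*)=W_c(z^*).$$

*Proof.* On $\mathcal D_c$, the eigenvalues $\lambda/(1+c\lambda)$ of $\phi_c(X)$ have the same signs as the eigenvalues $\lambda$ of $X$. With $R=(I+cX)^{-1}$ we have $\phi_c(X)=c^{-1}(I-R)$. Hence

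$$D\phi_c(X)H=RHR,\qquad D^2\phi_c(X)[H,H]=-2cRHRHR. \tag{8}$$

In particular, $D\phi_c(X)$ is invertible. At $X=G_*$ we have $RY^*=Y^*R=Y^*$. The remaining statements follow from this, (6), (8) and $h(x^*)=0$. $\square$

**Theorem 2.4.** *Suppose that A1 holds. The matrix $W_c(z^*)$ is nondecreasing in $c$, and the following statements are equivalent.*

(a) *A3 holds.*

(b) *$W_c(z^*)\succ0$ for all sufficiently large $c$.*

(c) *$W_\phi+\rho Dh(x^*)^TDh(x^*)\succ0$ for some $\rho\ge0$ and some reduction $\phi$ of $\mathcal S^m_+$ at $G_*$.*

*Proof.* Monotonicity follows from (7) and $Y^*\succeq0$.

Assume (a). With $H=DG(x^*)d$, write $d^TW_c(z^*)d=q_c(d)+c\,p(d)$, where

$$q_c(d)=d^T\nabla^2_{xx}L(z^*)d+2\langle Y^*,H(I-\Pi)(G_*+c^{-1}I)^{-1}H\rangle,$$

$$p(d)=\|Dh(x^*)d\|^2+2\|\Pi H(Y^*)^{1/2}\|^2 .$$

The form $p$ is positive semidefinite with null space $\mathcal T$. By A3 and compactness of the unit sphere, $q+c_0p$ is positive definite for some $c_0$. Since $q_c\to q$ uniformly on the sphere as $c\to\infty$, (b) follows.

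Lemma 2.3 shows that (b) implies (c).

Assume (c). We use the known formula

$$\Upsilon(H)=\inf\{\langle Y^*,B\rangle\mid B\in T^2_{\mathcal S^m_+}(G_*,H)\},\qquad H\in\mathcal K$$

(see [3, Section 5.3] or [19]). Consider the quadratic form

$$\psi(H)=\Upsilon(H)+\langle\tilde Y,D^2\phi(G_*)[H,H]\rangle .$$

By (5) and the surjectivity of $D\phi(G_*)$,

$$\psi(H)=\inf\big\{\langle\tilde Y,B'\rangle\mid B'\in T^2_{K'}(\phi(G_*),D\phi(G_*)H)\big\},\qquad H\in\mathcal K .$$

Because $K'$ is convex, the pairs $(H,B')$ admitted on the right form a convex set. Thus $\psi$ is convex on $\mathcal K$. The cone $\mathcal K$ has interior points in its span, so $\psi$ is positive semidefinite on $\operatorname{span}\mathcal K$. For nonzero $d\in\mathcal T$, (6) now gives

$$q(d)=d^TW_\phi d+\psi(DG(x^*)d)\ge d^TW_\phi d>0 .$$

This proves (a). $\square$

Thus, whenever a reduction built from knowledge of the solution makes the Hessian positive definite, $\phi_c$ does so too for large $c$. In particular, A1–A3 hold in the setting of Theorem 2.1. They also hold in the setting of [11, Theorems 3.4 and 4.3], where strict complementarity is assumed.

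## 3. Local convergence of a rank-free SQP-type method

Given $z$ and $c$, our subproblem is

$$\begin{array}{ll}\min\limits_d&\big(\nabla f(x)+cDh(x)^Th(x)\big)^Td+\frac12d^TW_c(z)d\\ \text{s.t.}&h(x)+Dh(x)d=0,\\&G(x)+cG(x)^2+DG(x)d\succeq0.\end{array}\tag{9}$$

It has the same size as (2), and its feasible set contains that of (2).

**Algorithm 3.1.** Local rank-free SSDP algorithm.

Initialization. Choose $z_0=(x_0,\mu_0,Y_0)$ and set $k:=0$.

Step 1. Let $c_k$ be the least $c\in\{1,2,4,\dots\}$ such that $I+cG(x_k)\succeq\frac12I$ and $W_c(z_k)\succeq c^{-1}I$.

Step 2. Solve (9) with $(z,c)=(z_k,c_k)$. Let $d_k$ be the solution and let $(\mu_{k+1},Z_k)$ be any associated multiplier.

Step 3. Set $x_{k+1}=x_k+d_k$ and $Y_{k+1}=(I+c_kG(x_k))Z_k(I+c_kG(x_k))$.

Step 4. Stop if $d_k=0$. Otherwise increase $k$ by one and return to Step 1.

The test in Step 1 makes every subproblem strictly convex. We measure the regularity of the solution by one number. Call $\Gamma\ge1$ a *condition bound* at $z^*$ if the following hold.

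**B1** On the ball $\|x-x^*\|\le1/\Gamma$, the first and second derivatives of $f,h,G$ have norm at most $\Gamma$, and the second derivatives are $\Gamma$-Lipschitz. Moreover, $\|G_*\|_2\le\Gamma$ and $\|(\mu^*,Y^*)\|\le\Gamma$.

**B2** For all $\xi\in\mathcal R^l$ and $Z\in T_{\mathcal S^m_+}(Y^*)$,

$$\|(\xi,Z)\|\le\Gamma\big(\|Dh(x^*)^T\xi+DG(x^*)^*Z\|+\|G_*Z\|\big).$$

**B3** $W_\Gamma(z^*)\succeq2\Gamma^{-1}I$.

**Lemma 3.1.** *If A1–A3 hold, then every sufficiently large $\Gamma$ is a condition bound.*

*Proof.* B1 follows from A1, and B3 follows from Theorem 2.4. By (3),

$$\mathcal K^*=\{Z\mid G_*Z=0,\ Z_{\beta\beta}\succeq0\}=\{Z\in T_{\mathcal S^m_+}(Y^*)\mid G_*Z=0\}.$$

Taking dual cones in A2 shows that the right side of B2 vanishes at no nonzero point of the closed cone $\mathcal R^l\times T_{\mathcal S^m_+}(Y^*)$. Homogeneity and compactness give B2. $\square$

In the next lemma and theorem, $O(t)$ denotes a quantity of norm at most $a\Gamma^bt$, where $a,b$ are absolute constants. The phrase "$\epsilon$ is small" means $\epsilon\le(a\Gamma^b)^{-1}$ for suitable absolute constants $a,b$.

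**Lemma 3.2.** *Let $\Gamma$ be a condition bound, let $1\le c\le2\Gamma$, and let $\epsilon=\|z-z^*\|$ be small. Then*

$$I+cG(x)\succeq\tfrac12I,\qquad \|W_c(z)-W_c(z^*)\|_2=O(\epsilon). \tag{10}$$

*If also $W_c(z)\succeq c^{-1}I$, then (9) has a unique solution $d$ and at least one multiplier. For every multiplier $(\mu^+,Z^+)$, the matrix $Y^+=(I+cG(x))Z^+(I+cG(x))$ satisfies*

$$\|(x+d,\mu^+,Y^+)-z^*\|=O(\epsilon\|x-x^*\|).$$

*Proof.* Put $s=x-x^*$, $\Phi=\phi_c\circ G$, $\Phi_*=\Phi(x^*)$, $R=(I+cG(x))^{-1}$ and $W=W_c(z)$.

If $\|s\|\le1/(4\Gamma^2)$, then $c\|G(x)-G_*\|_2\le\frac12$. This gives the first part of (10) and $\|R\|_2\le2$. On this ball, (8), B1 and the inequality $\|AB\|\le\|A\|_2\|B\|$ show that $D\Phi$, $D^2\Phi$ and the Lipschitz constant of $D^2\Phi$ are $O(1)$. In the same way, (7) gives $\|W\|_2=O(1)$ and the second part of (10).

Define

$$r_1=\nabla_xL_c(x,\mu^*,Y^*)-Ws,\quad r_2=h(x)-Dh(x)s,\quad r_3=\Phi(x)-D\Phi(x)s-\Phi_* .$$

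Lemma 2.3, (10) and Taylor's theorem yield

$$\omega:=\|r_1\|+\|r_2\|+\|r_3\|=O(\epsilon\|s\|). \tag{11}$$

By (8),

$$\Phi(x)+D\Phi(x)d=R\big(G(x)+cG(x)^2+DG(x)d\big)R .$$

So we may write the matrix constraint of (9) as $\Phi(x)+D\Phi(x)d\succeq0$. The multiplier in this form is $R^{-1}Z^+R^{-1}=Y^+$.

We first prove two inequalities for multipliers. Let $J(x)(\xi,Z)=Dh(x)^T\xi+D\Phi(x)^*Z$ and $R_*=(I+cG_*)^{-1}=I-c\Phi_*$. For symmetric $Z$,

$$G_*Z=(I+cG_*)\Phi_*Z,\qquad R_*ZR_*-Z=-c\Phi_*ZR_*-cZ\Phi_* .$$

Both matrices are $O(\|\Phi_*Z\|)$. Since $D\Phi(x^*)^*Z=DG(x^*)^*(R_*ZR_*)$, B2 gives the following estimate with $J(x^*)$ in place of $J(x)$:

$$\|(\xi,Z)\|=O\big(\|J(x)(\xi,Z)\|+\|\Phi_*Z\|\big),\qquad Z\in T_{\mathcal S^m_+}(Y^*). \tag{12}$$

The difference $J(x)-J(x^*)=O(\epsilon)$ can be absorbed in the left side, so (12) holds as stated. Next, since $0\preceq\Phi_*\preceq I$,

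$$\|\Phi_*Z\|^2=\operatorname{tr}(\Phi_*Z^2\Phi_*)\le\|Z\|\,\langle\Phi_*,Z\rangle,\qquad Z\succeq0. \tag{13}$$

We now show that (9) is solvable. We claim that the origin is interior to the convex set

$$\big\{\big(h(x)+Dh(x)d,\ \Phi(x)+D\Phi(x)d-U\big)\mid d\in\mathcal R^n,\ U\succeq0\big\}.$$

Otherwise, some unit vector $(\xi,Z)$ has a nonpositive inner product with every element of this set. Varying $d$ and $U$ gives $J(x)(\xi,Z)=0$ and $Z\succeq0$. Taking $d=-s$ and $U=0$ gives $\langle\Phi_*,Z\rangle\le\omega$. As $\mathcal S^m_+\subset T_{\mathcal S^m_+}(Y^*)$, (12) and (13) imply $1=O(\sqrt\omega)$. This is impossible for small $\epsilon$.

Hence (9) is feasible and satisfies Robinson's constraint qualification. Since $W\succ0$, it has a unique solution $d$, and multipliers exist.

It remains to estimate the new error. Put

$$u=s+d,\qquad\Delta=(\mu^+-\mu^*,\,Y^+-Y^*),\qquad U=\Phi(x)+D\Phi(x)d .$$

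The KKT conditions of the subproblem give

$$Wu+r_1=J(x)\Delta,\qquad Dh(x)u=-r_2,\qquad D\Phi(x)u=U-\Phi_*-r_3. \tag{14}$$

The four matrices $Y^+,Y^*,U,\Phi_*$ are positive semidefinite, and $\langle Y^+,U\rangle=\langle Y^*,\Phi_*\rangle=0$. Therefore

$$\langle Y^+-Y^*,U-\Phi_*\rangle\le-\langle Y^+,\Phi_*\rangle .$$

Taking the inner product of the first equation in (14) with $u$, we obtain

$$(2\Gamma)^{-1}\|u\|^2+\langle Y^+,\Phi_*\rangle\le\omega\|u\|+\omega\|\Delta\| .$$

Since $\omega\|u\|\le\|u\|^2/(4\Gamma)+\Gamma\omega^2$, it follows that

$$\|u\|^2+\langle Y^+,\Phi_*\rangle=O(\omega^2+\omega\|\Delta\|). \tag{15}$$

We have $Y^+-Y^*\in T_{\mathcal S^m_+}(Y^*)$ and $\Phi_*(Y^+-Y^*)=\Phi_*Y^+$. Thus (12)–(15) give

$$\|\Delta\|^2=O\big(\|u\|^2+\omega^2+\|Y^+\|\langle Y^+,\Phi_*\rangle\big)=O\big((1+\|\Delta\|)(\omega^2+\omega\|\Delta\|)\big).$$

For $\omega\le1$, the right side is $O(\omega^2+\omega\|\Delta\|+\omega\|\Delta\|^2)$. For small $\epsilon$, the last term is absorbed in the left side. The remaining quadratic inequality gives $\|\Delta\|=O(\omega)$. Then (15) gives $\|u\|=O(\omega)$, and (11) completes the proof. $\square$

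**Theorem 3.3.** *There are absolute constants $a,b\ge1$ with the following property. Suppose that A1–A3 hold, let $\Gamma$ be a condition bound at $z^*$, and put $C=a\Gamma^b$. If $\|z_0-z^*\|\le1/(2C)$, then Algorithm 3.1 is well defined, $c_k\le2\Gamma$, and*

$$\|z_{k+1}-z^*\|\le C\,\|z_k-z^*\|\,\|x_k-x^*\|. \tag{16}$$

*Either the algorithm stops at $x^*$, or $\{z_k\}$ converges to $z^*$ quadratically and $\{x_k\}$ converges to $x^*$ superlinearly.*

*Proof.* Let $\bar c$ be the power of two in $[\Gamma,2\Gamma)$. By B3 and monotonicity, $W_{\bar c}(z^*)\succeq2\Gamma^{-1}I$. If $\|z_k-z^*\|$ is small, (10) shows that $\bar c$ passes both tests in Step 1. Hence $c_k$ exists and $c_k\le2\Gamma$.

Lemma 3.2 with $c=c_k$ now gives (16). Choose $a,b$ so that $1/(2C)$ also meets all the smallness requirements. Then $\|z_{k+1}-z^*\|\le\frac12\|z_k-z^*\|$, and the argument continues by induction. Both rates follow from (16). If $d_k=0$, then (16) gives $\|x_k-x^*\|\le\frac12\|x_k-x^*\|$, so $x_k=x^*$. $\square$

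The constant $C$ depends on the problem only through $\Gamma$, whose definition involves no pseudoinverse. This has the following consequence.

**Corollary 3.4.** *Let the data of (1) depend on a parameter $t$ in a compact metric space. Suppose that the data and their $x$-derivatives up to order three are continuous in $(x,t)$. Let $z^*(t)$ be a continuous family of KKT triples, each satisfying nondegeneracy and A3. Then Theorem 3.3 holds with one constant $C$ for all $t$. The ranks of the optimal constraint matrix and of its multiplier may vary with $t$.*

*Proof.* B1 holds uniformly by compactness.

By duality, nondegeneracy says that

$$\|Dh(x^*)^T\xi+DG(x^*)^*Z\|+\|G_*Z\|>0$$

on the whole unit sphere of $\mathcal R^l\times\mathcal S^m$. This expression is continuous in $(t,\xi,Z)$, so B2 holds uniformly.

Finally, the sets $\{t\mid W_c(z^*(t))\succ2c^{-1}I\}$ are open. By Theorem 2.4 they increase with $c$ and cover the parameter space. One of them is therefore the whole space, which gives B3. $\square$

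**Example 3.5.** For $0\le t\le1$, consider

$$\min\ \tfrac12(x_1-t)^2-\tfrac12x_2^2+x_3\quad\text{s.t.}\quad\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0 .$$

The point $x^*=(t,0,0)$ is a nondegenerate KKT point with $Y^*=\operatorname{Diag}(0,1)$. We have

$$\nabla^2_{xx}L=\operatorname{Diag}(1,-1,0),\qquad W_c(z^*)=\operatorname{Diag}\Big(1,\ \frac{2c}{1+ct}-1,\ 2c\Big).$$

For $t>0$, the direction $(0,1,0)$ is critical and has negative curvature. The Schur complement used in [11] is $x_3-x_2^2/x_1$. It is undefined at distance $t$ from $x^*$, so the radius of convergence of that method is at most $t$, even when the rank is known. In contrast, $W_2(z^*)\succeq\frac13I$ for all $t\in[0,1]$. Algorithm 3.1 therefore has one positive radius of convergence for the whole family. This includes $t=0$, where the rank drops and strict complementarity fails.

## 4. Characterization of rank-free reductions

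In this section, we examine how much freedom there is in the choice of $\phi_c$. The map has a pole at the eigenvalue $-1/c$. Our first result says that no concave, kernel-preserving map with the same domain moves more of the $\sigma$-term into the Hessian.

**Proposition 4.1.** *Let $\phi:\mathcal D_c\to\mathcal S^m$ be $C^2$ and concave with respect to $\succeq$. Suppose that $D\phi(0)$ is the identity, that $\phi(\mathcal S^m_+)\subset\mathcal S^m_+$, and that $\operatorname{Ker}U\subset\operatorname{Ker}\phi(U)$ for all $U\in\mathcal D_c$. If $X,Y\succeq0$, $XY=0$ and $YHY=0$, then $D\phi(X)^*Y=Y$ and*

$$-\langle Y,D^2\phi(X)[H,H]\rangle\le2\langle Y,H(X+c^{-1}I)^{-1}H\rangle. \tag{17}$$

*The map $\phi_c$ satisfies these hypotheses and attains equality.*

*Proof.* By the spectral decomposition of $Y$, it suffices to treat $Y=vv^T$ with $\|v\|=1$, $Xv=0$ and $v^THv=0$.

The function $g(U)=v^T(U-\phi(U))v$ is convex, with $g(0)=0$ and $Dg(0)=0$. Hence $g\ge0$. Also, $g(U)=0$ whenever $Uv=0$. Thus $X$ minimizes $g$, and $Dg(X)=0$. This is the first assertion.

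Let $P=I-vv^T$ and $0<\eta<1/c$. Suppose that $U+\eta P\succeq0$. For small $\theta>0$, convexity gives

$$g(U)\le(1-\theta)\,g\Big(\frac{-\eta P}{1-\theta}\Big)+\theta\,g\Big(\frac{U+\eta P}{\theta}\Big)\le v^TUv .$$

Here the first term vanishes because $Pv=0$, and the second is bounded using $\phi(\mathcal S^m_+)\subset\mathcal S^m_+$.

Take $\kappa>\kappa_0:=v^TH(X+\eta I)^{-1}Hv$ and $U_t=X+tH+\kappa t^2vv^T$. For small $t$, the block of $U_t+\eta P$ on $v^\perp$ is positive definite, and its Schur complement is $t^2(\kappa-\kappa_0+o(1))$. So $U_t+\eta P\succeq0$, and

$$\tfrac12t^2D^2g(X)[H,H]+o(t^2)=g(U_t)\le\kappa t^2 .$$

Letting $t\to0$, $\kappa\downarrow\kappa_0$ and $\eta\uparrow1/c$ proves (17). The last statement follows from (8). $\square$

The condition $YHY=0$ holds for $Y=Y^*$ and $H=DG(x^*)d$ with $d\in\mathcal T$. If $\phi$ satisfies the hypotheses on all of $\mathcal S^m$, we may let $c\downarrow0$ in (17), and no curvature is gained on $\mathcal T$. Within this class, a restricted domain is therefore unavoidable.

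We now turn to an arbitrary *proper* cone $K$ in a Euclidean space $E$, that is, a closed convex pointed cone with nonempty interior. A pair $x\in K$, $y\in K^*$ is *complementary* if $\langle x,y\rangle=0$.

A *Euclidean Jordan algebra* is a commutative algebra with unit whose multiplication operators $M_uv=u\circ v$ are self-adjoint for some inner product and satisfy $M_uM_{u\circ u}=M_{u\circ u}M_u$. The cone $K$ is *symmetric* if it is homogeneous and is self-dual for some inner product. By the Koecher–Vinberg theorem, this holds exactly when $K$ is the cone of squares of a Euclidean Jordan algebra ([7, Chapter III]).

We use two further facts. Let $\mathfrak g$ be the Lie algebra of the group of linear automorphisms of $K$.

**F1** ([17]) A linear map $A$ satisfies $\exp(tA)K\subset K$ for all $t\ge0$ if and only if $\langle y,Ax\rangle\ge0$ for all complementary pairs. Hence $A\in\mathfrak g$ if $\langle y,Ax\rangle=0$ for all such pairs.

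**F2** ([7, Section I.3]) The function $F(x)=\log\int_{K^*}\exp(-\langle x,y\rangle)\,dy$ is smooth on $\operatorname{int}K$ and has a positive definite Hessian. The map $-\nabla F$ is a bijection from $\operatorname{int}K$ onto $\operatorname{int}K^*$. Every automorphism $Q$ of $K$ satisfies $F(Qx)=F(x)-\log|\det Q|$.

The next lemma assumes no unit element, no algebraic identity beyond commutativity, and no homogeneity of $K$. It is related to the theory of quadratic vector fields on tube domains ([16]). Its derivation of the Jordan identity follows the classical proof of the Koecher–Vinberg theorem.

**Lemma 4.2.** *Let $K\subset E$ be a proper cone, and let $\circ$ be a commutative bilinear product on $E$ such that*

(i) *$u\circ u\in K\setminus\{0\}$ for all $u\ne0$;*

(ii) *$\langle y,x\circ x\rangle=0$ for every complementary pair $(x,y)$.*

*Then $(E,\circ)$ is a Euclidean Jordan algebra whose cone of squares is $K$. Its unit lies in $\operatorname{int}K$, and the product is determined by $K$ and this unit.*

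*Proof.* For a complementary pair $(x,y)$, the form $u\mapsto\langle y,u\circ u\rangle$ is positive semidefinite and vanishes at $x$. Therefore $\langle y,M_ux\rangle=0$ for all $u$. By F1, $M_u\in\mathfrak g$.

Let $A\in\mathfrak g$ and $x\in\operatorname{int}K$. By F2,

$$DF(x)[Ax]=-\operatorname{tr}A. \tag{18}$$

Successive differentiation in $x$ gives

$$D^2F(x)[Ax,v]+DF(x)[Av]=0, \tag{19}$$

$$D^3F(x)[Ax,v,w]+D^2F(x)[Av,w]+D^2F(x)[v,Aw]=0, \tag{20}$$

$$D^4F(x)[Ax,u,v,w]+D^3F(x)[Au,v,w]+D^3F(x)[u,Av,w]+D^3F(x)[u,v,Aw]=0. \tag{21}$$

With $A=M_u$, (19) reads

$$D^2F(x)[M_xu,v]=\langle-\nabla F(x),u\circ v\rangle .$$

By (i) and F2, the right side is a symmetric positive definite form in $(u,v)$. Thus $M_x$ is self-adjoint and positive definite for the inner product $D^2F(x)$. By continuity,

$$\text{all eigenvalues of }M_x\text{ are real and nonnegative for every }x\in K. \tag{22}$$

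We next construct the unit. Define $\tau\in E$ by $\langle\tau,u\rangle=\operatorname{tr}M_u$. By (22), $\tau\in K^*$. Suppose that the face $N=K\cap\tau^\perp$ is not $\{0\}$. By (i) and (ii), squaring maps $N\setminus\{0\}$ into itself. Brouwer's theorem, applied to normalized squaring on a compact convex base of $N$, gives $p\in N\setminus\{0\}$ and $\lambda>0$ with $p\circ p=\lambda p$. Then (22) yields $\langle\tau,p\rangle\ge\lambda>0$, a contradiction. Hence $\tau\in\operatorname{int}K^*$, and $\tau=-\nabla F(e)$ for some $e\in\operatorname{int}K$.

From now on, adjoints refer to the inner product $(u|v)=D^2F(e)[u,v]$. At $x=e$, (19) with $A=I$ gives $(e|v)=\langle\tau,v\rangle$. Equation (18) with $A=M_u$ gives $\langle\tau,M_eu\rangle=\langle\tau,u\rangle$. Hence $(e|M_eu)=(e|u)$ for all $u$. Since $M_e$ is self-adjoint, $M_ee=e$.

By (20), every $A\in\mathfrak g$ with $Ae=0$ is skew-adjoint. This applies to the self-adjoint map $M_e-I$, which must therefore vanish. So $e$ is a unit.

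Now (20) with $x=e$ and $A=M_u$ gives

$$D^3F(e)[u,v,w]=-(u\circ v|w)-(v|u\circ w).$$

The left side is symmetric in $u$ and $v$. Hence $(v|M_wu)=(u|M_wv)$, so every $M_w$ is self-adjoint. It follows that

$$(u\circ v|w)=-\tfrac12D^3F(e)[u,v,w]. \tag{23}$$

This formula determines the product from $K$ and $e$.

To prove the Jordan identity, let $A=M_uM_v-M_vM_u$. Then $A\in\mathfrak g$ and $Ae=0$, so $A$ is skew-adjoint. By (21) and (23), $A$ is a derivation of the product. In particular, $A(u\circ u)=2u\circ Au$. Write $u^2=u\circ u$ and $u^3=u\circ u^2$. The last equation becomes

$$(M_uM_{u^2}-M_{u^3})v=2M_u(M_u^2-M_{u^2})v .$$

As $v$ is arbitrary, $3M_uM_{u^2}=M_{u^3}+2M_u^3$. The right side is self-adjoint, so $M_u$ and $M_{u^2}$ commute. Thus $(E,\circ)$ is a Euclidean Jordan algebra.

Finally, all squares lie in $K$ by (i). Conversely, let $x\in K$ have the spectral decomposition $x=\sum_i\lambda_ip_i$, with nonzero orthogonal idempotents $p_i$. Since $M_xp_i=\lambda_ip_i$, (22) gives $\lambda_i\ge0$. Hence $x$ is a square. $\square$

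For $y\in\operatorname{int}K^*$, consider the linear problem

$$\min\ \langle y,x\rangle\quad\text{s.t.}\quad x\in K. \tag{24}$$

Its solution $x=0$ is nondegenerate and strictly complementary, and its critical cone is $\{0\}$. Any analogue for $K$ of the implication (a) $\Rightarrow$ (b) in Theorem 2.4 must cover these problems. They already decide the question.

**Theorem 4.3.** *For a proper cone $K\subset E$, the following statements are equivalent.*

(a) *$K$ is symmetric.*

(b) *There is a smooth map $\phi$ from an open convex set containing $K$ into $E$ which is a reduction of $K$ to itself at every point of $K$, and which satisfies $-D^2\phi(x)[u,u]\in K\setminus\{0\}$ for all $x$ and all $u\ne0$.*

(c) *There is one reduction $\phi$ of $K$ at $0$, to some cone $K'$, with the following property. For every $y\in\operatorname{int}K^*$, problem (24) with its constraint written as $\phi(x)\in K'$ has a positive definite Lagrangian Hessian at $x=0$.*

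*For every $\phi$ as in (c), $D\phi(0)$ is invertible and*

$$u\circ v=-\tfrac12D\phi(0)^{-1}D^2\phi(0)[u,v] \tag{25}$$

*is a Euclidean Jordan product with cone of squares $K$. If $K=\mathcal S^m_+$, there is a matrix $V\succ0$ such that*

$$D\phi(0)^{-1}\phi(X)=X-XVX+o(\|X\|^2)=V^{-1/2}\phi_1(V^{1/2}XV^{1/2})V^{-1/2}+o(\|X\|^2).$$

*Proof.* We first normalize an arbitrary reduction $\phi$ at $0$. By (4), $K$ is the preimage of $T_{K'}(\phi(0))$ under $D\phi(0)$. Since $K$ is pointed, $D\phi(0)$ is injective, hence invertible, and $T_{K'}(\phi(0))$ is pointed. This tangent cone contains $\pm\phi(0)$. Thus $\phi(0)=0$ and $K'=D\phi(0)K$.

Consequently, $\hat\phi=D\phi(0)^{-1}\phi$ is a reduction of $K$ to itself at $0$. With the product (25),

$$\hat\phi(x)=x-x\circ x+o(\|x\|^2).$$

At its unique multiplier, the Lagrangian in (c) equals $\langle y,x-\hat\phi(x)\rangle$. Its Hessian at $0$ is the form $2\langle y,u\circ u\rangle$. Hence $\phi$ has the property in (c) if and only if $u\circ u\in K\setminus\{0\}$ for all $u\ne0$. In particular, (b) implies (c).

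Assume (c). Then condition (i) of Lemma 4.2 holds. For a complementary pair $(x,y)$ and small $t>0$,

$$0\le\langle y,\hat\phi(tx)\rangle=-t^2\langle y,x\circ x\rangle+o(t^2).$$

Together with (i), this gives (ii). Lemma 4.2 now proves (a) and the assertion about (25).

If $K=\mathcal S^m_+$, let $V$ be the matrix inverse of the unit of (25). The product $\frac12(XVU+UVX)$ also satisfies (i) and (ii), and it has the same unit. The two products coincide by Lemma 4.2, which gives the stated expansion.

Finally, assume (a), and take a Euclidean Jordan algebra with unit $e$ and cone of squares $K$. On $\operatorname{int}K-e$, define $\phi(x)=e-(e+x)^{-1}$. It replaces each eigenvalue $\lambda>-1$ by $\lambda/(1+\lambda)$, so $\phi(x)\in K$ exactly when $x\in K$.

Let $Q$ be the quadratic representation of $(e+x)^{-1/2}$. It is an automorphism of $K$ with $Q(e+x)=e$, and $w^{-1}=Q\big((Qw)^{-1}\big)$ for invertible $w$ ([7, Chapters II and III]). Therefore

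$$(e+x+tu)^{-1}=Q\big(e-tQu+t^2(Qu)^2-\cdots\big).$$

Hence $D\phi(x)=Q^2$ is invertible, and $-D^2\phi(x)[u,u]=2Q\big((Qu)^2\big)\in K\setminus\{0\}$ for $u\ne0$. This proves (b). $\square$

Replacing $\phi(x)$ by $c^{-1}\phi(cx)$ only multiplies the Hessian in (c) by $c$. So no choice of the parameter removes the obstruction for a nonsymmetric cone, such as the exponential cone or a nonsimplicial polyhedral cone. The theorem concerns reductions, and it does not exclude fast methods of other kinds for these cones.

It is essential that $\phi$ be chosen before $y$. Suppose that $K$ is homogeneous and that $y\in\operatorname{int}K^*$ is given. Since $K^*$ is then homogeneous, there is a linear map $x\mapsto A(x)\in\mathfrak g$ with $A(x)^*y=x$. The map $\phi(x)=\exp(-A(x))x$ is a reduction at $0$, and

$$\langle y,x-\phi(x)\rangle=\|x\|^2+o(\|x\|^2).$$

Thus every homogeneous cone has a reduction adapted to a known multiplier of (24), whereas only symmetric cones have one that works for all these multipliers.

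## 5. Conclusions

We have shown that the reduced SQP-type method for nonlinear SDP does not need the rank of the solution. Under the strict Robinson constraint qualification and the strong second-order sufficient condition, a resolvent reduction gives strictly convex subproblems and local quadratic convergence. For compact families of such solutions that are also nondegenerate, the convergence estimate is uniform across changes of rank. The strong second-order condition is exactly what a reduction needs in order to produce a positive definite Hessian, although the method with exact, possibly nonconvex subproblems requires only the ordinary condition ([13]). A single reduction that does this for all the linear problems (24) exists precisely for symmetric cones. Our convergence analysis is local, and we have not studied globalization or numerical performance.
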